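# A Short Proof of the Oracle Property of Conformal Histogram Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Sesia and Romano that conformal histogram regression asymptotically attains conditional coverage and the length of the shortest oracle interval. One application of Hoeffding's inequality bounds the conditional coverage from both sides, and the length bound then follows deterministically. The argument recovers the explicit error rates of the original theorem. If the recursion defining the intervals starts where its authors recommend, neither the true nor the fitted distribution needs to be unimodal. An example shows that some convention on this recursion is necessary.

## 1 Introduction

### 1.1 Problem statement and motivation

Suppose a response $Y\in\mathbb R$ is to be predicted from features $X\in\mathbb R^p$, using $n$ training and $n$ calibration observations. Write $P_x$ for the law of $Y$ given $X=x$, write $|I|$ for the length of an interval $I$, and fix $\alpha\in(0,1]$. An oracle who knows $P_x$ would report

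$$C^{\mathrm{oracle}}(x)\in\operatorname*{arg\,min}\{|I| : I \text{ a closed interval},\ P_x(I)\ge 1-\alpha\}.$$

Conformal histogram regression (CHR), introduced by Sesia and Romano [11], imitates this oracle with a fitted histogram and then calibrates the result. Their main theorem [11, Theorem 2] says that, for a consistent histogram, the output $\hat C(X)$ asymptotically meets two criteria. First, it is no longer than $C^{\mathrm{oracle}}(X)$. Second, its conditional coverage is at least $1-\alpha$.

The original proof appeals to unimodality to remove the recursion from the algorithm, and then uses five lemmas. It divides the calibration points according to the accuracy of the model, and subdivides the accurate ones according to their scores, once for each conclusion. Our aim is to reach the same conclusions, at the same rates, without these steps.

### 1.2 Preview of the argument

CHR selects one member of a nested family of intervals. The coverage of each member at $x$ equals its nominal level, up to the mass of one bin and a model error $d(x)$. This is true at every $x$, however poor the fit, so it can be averaged over $x$ without classifying the calibration points. Hoeffding's inequality then shows that the selected member has conditional coverage close to $1-\alpha$, from above as well as from below.

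The bound from above settles the length. Suppose one member of the family, the *anchor*, is a shortest interval with fitted mass about $1-\alpha$. The output either lies inside the anchor or contains it. In the second case the extra part has little probability, and hence little length, because the density is bounded below. No other member of the family needs to be short, so the recursion can stay in place.

### 1.3 Related work

Oracle approximations for conformal regression appear in [8, 10]. Chernozhukov, Wüthrich and Zhu [1, Theorem 4] obtain optimal length without unimodality for a different score, and Guo, Luo and Zhou [3] analyze an interquantile variant of CHR under unimodality. We use the nested formulation of conformal prediction from [4]. Conditioning on the training data and treating calibration counts as binomial variables is standard; see [12].

The closest earlier work is that of Gao, Shan, Srinivas and Vijayaraghavan [2, Section 3], who already require only one member of a nested family to be nearly optimal. Their sets have exactly prescribed fitted masses, and their anchor is placed above $1-\alpha$ by a margin depending on the estimation error. CHR has neither feature, so their theorem does not apply to it directly. Laplante [7, Theorem 2] bounds conditional coverage gaps by a local error plus an average error, and Ohn [9, Proposition E.4] gives a related bound for highest-density sets using total variation. Our coverage step is of the same kind. Nesting is also used in [6] to compare calibrated and uncalibrated quantile regression intervals.

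Our contribution is to fit these ideas to the discrete recursion of CHR in such a way that length requires no probabilistic argument of its own. None of the above results is used in the proof.

## 2 Methods

We recall the non-randomized version of CHR with score resolution $T=n$, which is the subject of [11, Theorem 2].

### 2.1 Constructing the nested intervals

Divide the range $[-C,C]$ of $Y$ into $m$ equal bins with endpoints $b_0<\dots<b_m$. A *grid interval* is a nonempty union of consecutive bins. The training data $\mathcal D^{\mathrm{train}}=\{(X_i,Y_i)\}_{i=1}^n$ produce nonnegative bin masses $\hat\pi_1(x),\dots,\hat\pi_m(x)$ with sum one. Let $\hat P_x(I)$ be the total fitted mass of a grid interval $I$.

Put $\tau_t=t/n$ for $0\le t\le n$, and fix a starting index $\bar t$. Working outward from $\bar t$, let $S_t(x)$ be a shortest grid interval $I$ such that

$$\hat P_x(I)\ge\tau_t,\qquad I\supseteq S_{t-1}(x)\ \text{ if } t>\bar t,\qquad I\subseteq S_{t+1}(x)\ \text{ if } t<\bar t. \tag{1}$$

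These problems are feasible, and $S_0(x)\subseteq\dots\subseteq S_n(x)$. Sesia and Romano recommend $\tau_{\bar t}\approx1-\alpha$ and resolve ties in favor of the smaller fitted mass. We allow any measurable rule for ties. Random rules are covered by appending an independent seed to each feature vector.

### 2.2 Calibrating by counting

The fraction of calibration points covered at index $t$ is

$$\hat c(t)=\frac1n\sum_{i=n+1}^{2n}\mathbf 1[Y_i\in S_t(X_i)].$$

CHR outputs $\hat C(x)=S_{\hat t}(x)$, where $\hat t$ is the first $t\in\{0,\dots,n\}$ with $n\hat c(t)\ge(1-\alpha)(n+1)$. By nesting, this is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the scores $\min\{t:Y_i\in S_t(X_i)\}$, as in [11]. If no index qualifies, we follow the usual convention of returning the whole range: $\hat t=n+1$, with $S_{n+1}(x)=[-C,C]$ and $\tau_{n+1}=1$. In all cases,

$$\hat c(\hat t)\ge1-\alpha,\qquad\text{and}\qquad \hat c(\hat t-1)\le1-\alpha+1/n\quad\text{if }\hat t\ge1. \tag{2}$$

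## 3 Asymptotic analysis

Let $(X,Y)=(X_{2n+1},Y_{2n+1})$ be the test point. We use five assumptions, whose formal versions are in Section S2.

1. The observations are i.i.d., as in [11].
2. The fitted distribution function is consistent, in the sense of [11].
3. The conditional density is bounded below on $[-C,C]$. This is part of the regularity assumption of [11].
4. Single bins have small mass. This follows from the upper bound on the density in [11].
5. At one level near $1-\alpha$, the inclusion constraints in (1) do not increase the length. This is automatic with the recommended starting index. The proof in [11] uses this property at every level.

**Theorem 1 (Oracle length and conditional coverage).** *Under Assumptions 1–5, there are sequences $\gamma_n,\epsilon_n,\zeta_n\to0$ such that, with probability at least $1-\zeta_n$, both of the following hold.*

*(i) Length:* $\ |\hat C(X)|\le|C^{\mathrm{oracle}}(X)|+\gamma_n$.

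*(ii) Conditional coverage:* $\ |P_X(\hat C(X))-(1-\alpha)|\le\epsilon_n$.

Here $P_X(\hat C(X))$ is the coverage given $X$ and the observed data. Theorem S1 provides explicit sequences and also treats coverage given $X$ alone. Section S2.4 checks that it implies the quantitative statement in the supplement of [11], constants included.

The statement in [11] does not specify $\bar t$, because its proof asserts that unimodality makes the unconstrained shortest intervals nested. That assertion can fail when ties favor the smaller mass, and with a badly chosen $\bar t$ the length conclusion itself is false (Section S1.2). A condition such as Assumption 5 is therefore needed. It holds in each of the following cases:

- the recursion starts as recommended, with any histogram and any rule for ties;
- the family consists of nested unconstrained shortest intervals, which is the case analyzed in [11];
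- the histogram is unimodal and ties favor the larger mass, with any starting index (Section S1.1).

## 4 Conclusions

The oracle property of CHR follows from three features of its intervals: they are nested, their fitted masses are within one bin of their nominal levels, and one of them near the target level is shortest. With the recommended starting index, all three hold by construction. This confirms the suggestion in [11] that the unimodality assumptions could be relaxed. Like the original theorem, our result concerns the non-randomized algorithm.

---

# Supplementary Material

## S1 Supplementary methods

This section examines starting indices other than the recommended one. The proof in Section S2 does not depend on it.

### S1.1 Breaking ties toward the larger mass

**Proposition S1.** *Suppose $\hat\pi(x)$ is unimodal and ties in (1) favor the larger fitted mass. Then, for every $\bar t$ and every $t\le n$, $S_t(x)$ is shortest among all grid intervals with fitted mass at least $\tau_t$.*

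*Proof.* Call a grid interval *heavy* if no bin outside it has more mass than a bin inside it. Equivalently, it has the largest mass among unions of that many bins. A modal bin is heavy. By unimodality, a heavy interval stays heavy when we add its heavier neighboring bin or delete its lighter end bin. It can thus be extended or shortened to a heavy interval of any size.

Let $k_t$ be the least number of bins in a grid interval with mass at least $\tau_t$. Then $k_t$ is nondecreasing, and every heavy interval with $k_t$ bins has mass at least $\tau_t$. By the rule for ties, $S_t(x)$ is such an interval whenever one of them satisfies the inclusion constraint. At $\bar t$ there is no constraint. At each later step of the recursion, extending or shortening the previous interval provides one. ∎

### S1.2 Breaking ties toward the smaller mass

Let $\alpha=0.1$, and let $Y$ be independent of $X$ with density $(2+y)/4$ on $[-1,1]$. Take $m=\lfloor\sqrt n\rfloor$ and let $\hat\pi$ be the true bin masses. All five assumptions of [11] hold, with $K=5$ and $\eta_n=1/m$.

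Start at $\bar t=1$ and let ties favor the smaller mass. For $n\ge4$ every bin has mass at least $1/(2m)\ge\tau_1$, so $S_1$ is the leftmost bin. Every $S_t$ then has left endpoint $-1$. The distribution function is $((2+y)^2-1)/8$. Hence Theorem S1(ii), which does not use Assumption 5, gives $|\hat C(X)|\to\sqrt{8.2}-1\approx1.86$ in probability. The oracle interval has right endpoint $1$ and length $3-\sqrt{1.8}\approx1.66$, so the length conclusion fails.

## S2 Theoretical analysis

### S2.1 Assumptions

**Assumption 1 (i.i.d. data).** The pairs $(X_i,Y_i)$, $1\le i\le2n+1$, are i.i.d.

**Assumption 2 (consistency).** Let $e_j(x)=\sum_{k\le j}\hat\pi_k(x)-P_x([-C,b_j])$. There is a sequence $\eta_n\to0$ in $(0,1]$ such that $m=\lfloor1/\eta_n\rfloor$ and, for $1\le j\le m$,

$$\mathbb P\Big[\mathbb E\big[e_j(X)^2\mid\mathcal D^{\mathrm{train}}\big]\le\eta_n^2\Big]\ge1-\eta_n^2 .$$

**Assumption 3 (regularity).** Every $P_x$ is supported on $[-C,C]$ and has a density of at least $1/K$ there.

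**Assumption 4 (small bins).** For some $\rho_n\to0$, either $P_x(B)\le\rho_n$ for all $x$ and all bins $B$, or $\hat P_x(B)\le\rho_n$ for all $x$ and all bins $B$.

**Assumption 5 (anchor).** There is an index $s=s_n\le n$, with $\Delta_n:=|\tau_s-(1-\alpha)|\to0$, such that for every $x$ the interval $S_s(x)$ is shortest among all grid intervals with fitted mass at least $\tau_s$.

The density bound $K/2$ in [11] gives Assumption 4 with $\rho_n=KC/m$. The choice $\bar t=\lceil(1-\alpha)n\rceil$ gives Assumption 5 with $s=\bar t$ and $\Delta_n\le1/n$. The same value of $s$ works in the other two cases listed in Section 3.

### S2.2 Main result

**Theorem S1 (Theorem 1 with explicit rates).** *Let $n\ge2$. Under Assumptions 1–5, Theorem 1 holds with*

$$\epsilon_n=\frac2n+3\eta_n^{1/3}+\rho_n+\sqrt{\frac{2\log n}{n}},\qquad \gamma_n=\frac{4C}m+K\big(\epsilon_n+3\eta_n^{1/3}+\Delta_n\big),\qquad \zeta_n=\eta_n^{1/3}+\eta_n+\frac2{n^2}.$$

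*Moreover, with probability at least $1-\eta_n^{1/3}$,*

$$\big|\mathbb P[Y\in\hat C(X)\mid X]-(1-\alpha)\big|\le\epsilon_n+\eta_n+2n^{-2}. \tag{S1}$$

*Assumption 5 is needed only for the length bound.*

*Proof.* We drop the subscript from $\eta_n$, $\rho_n$ and $\Delta_n$. Define the model error at $x$ by

$$d(x)=\max\{|\hat P_x(I)-P_x(I)| : I\text{ a grid interval}\}.$$

We use two deterministic facts, proved in Section S2.3. They hold for every $x$ and every $t\in\{0,\dots,n+1\}$.

**Lemma S1 (level controls coverage).** $\ \tau_t-d(x)\le P_x(S_t(x))\le\tau_t+\rho+d(x)$.

**Lemma S2 (coverage controls length).**

$$|S_t(x)|\le|C^{\mathrm{oracle}}(x)|+4C/m+K\Big(\big|P_x(S_t(x))-(1-\alpha)\big|+2d(x)+\Delta\Big).$$

**Training.** The error on a grid interval with endpoints $b_l<b_u$ is $e_u(x)-e_l(x)$, where $e_0=0$. Hence $d(x)^2\le2\sum_{j=1}^m e_j(x)^2$. Since $m\eta^2\le\eta$, Assumption 2 and a union bound show that, with probability at least $1-\eta$,

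$$\mathbb E\big[d(X)^2\mid\mathcal D^{\mathrm{train}}\big]\le2\eta. \tag{S2}$$

**Calibration.** Given the training data, $\hat c(t)$ is an average of $n$ i.i.d. indicators with mean $\mathbb E[P_X(S_t(X))\mid\mathcal D^{\mathrm{train}}]$. Under (S2), Lemma S1 and Jensen's inequality place this mean in $[\tau_t-\sqrt{2\eta},\ \tau_t+\rho+\sqrt{2\eta}]$.

Hoeffding's inequality [5] says that such an average differs from its mean by more than $v$ with probability at most $2e^{-2nv^2}$. Take $v=\sqrt{2(\log n)/n}$ and sum over $0\le t\le n$, for a total of $2(n+1)n^{-4}\le2n^{-2}$. We obtain an event $G$, determined by the training and calibration data, with $\mathbb P[G]\ge1-\eta-2n^{-2}$, on which (S2) holds and

$$\tau_t-a\le\hat c(t)\le\tau_t+\rho+a\quad\text{for all }t,\qquad\text{where } a:=\sqrt{2\eta}+v.$$

The case $t=n+1$ is trivial. Using the upper bound at $\hat t$ and the lower bound at $\hat t-1$ in (2), we get

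$$1-\alpha-\rho-a\le\tau_{\hat t}\le1-\alpha+a+2/n,$$

where the second inequality is also true if $\hat t=0$. By Lemma S1 again, on $G$,

$$\big|P_x(\hat C(x))-(1-\alpha)\big|\le a+\rho+2/n+d(x)\qquad\text{for every }x. \tag{S3}$$

**Testing.** Given training data satisfying (S2), Markov's inequality shows that $d(X)\le\sqrt2\,\eta^{1/3}$ except with probability at most $\eta^{1/3}$. This bound and $G$ therefore hold together with probability at least $1-\zeta_n$. Since $\sqrt{2\eta}+\sqrt2\,\eta^{1/3}\le3\eta^{1/3}$, inequality (S3) gives (ii). Lemma S2 with $t=\hat t$ then gives (i).

To obtain (S1), average (S3) over the training and calibration data. The left side of (S1) is at most $a+\rho+2/n+\mathbb P[G^{\mathrm c}]+Z$, where $Z=\mathbb E[d(X)\mathbf 1_G\mid X]$. By Jensen's inequality and (S2), $\mathbb E[Z^2]\le2\eta$, so the same Markov bound applies to $Z$. ∎

### S2.3 Proofs of technical lemmas

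We fix $x$ and omit it from the notation.

*Proof of Lemma S1.* The case $t=n+1$ is trivial, so let $t\le n$. The lower bound follows from $\hat P(S_t)\ge\tau_t$.

For the upper bound, we claim that deleting a suitable end bin $B$ from $S_t$ leaves a possibly empty interval $J$ with $\hat P(J)\le\tau_t$. This is clear if $S_t$ is a single bin. If $t>\bar t$ and $S_t=S_{t-1}$, it follows by induction. In every other case, some end bin can be deleted without violating the inclusion constraint in (1), and minimality forces $\hat P(J)<\tau_t$.

Now $P(S_t)$ is at most both $\hat P(J)+d+P(B)$ and $\hat P(J)+\hat P(B)+d$. Assumption 4 completes the proof. ∎

*Proof of Lemma S2.* Write $z_+=\max\{z,0\}$. By Assumption 3, intervals $I\subseteq I'\subseteq[-C,C]$ satisfy

$$|I'|-|I|\le K\big(P(I')-P(I)\big). \tag{S4}$$

Put $h=(\tau_s-(1-\alpha))_++d$. Lengthen the oracle interval by $Kh$ within $[-C,C]$, stopping early if it fills that range, and let $J$ be the union of the bins meeting the result. Either $J$ is the whole range, or (S4) gives $P(J)\ge1-\alpha+h\ge\tau_s+d$. In both cases $\hat P(J)\ge\tau_s$, so Assumption 5 yields

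$$|S_s|\le|J|\le|C^{\mathrm{oracle}}|+4C/m+K\big((\tau_s-(1-\alpha))_++d\big).$$

Next, $S_t$ is contained in $S_s$ or contains it. By (S4) and $P(S_s)\ge\tau_s-d$,

$$|S_t|-|S_s|\le K\big(P(S_t)-P(S_s)\big)_+\le K\big(|P(S_t)-(1-\alpha)|+(1-\alpha-\tau_s)_++d\big).$$

Add the last two displays and use $z_++(-z)_+=|z|$. ∎

### S2.4 Recovering the original constants

The quantitative statement in [11, Section S2] has the same failure probability $\zeta_n$ for each conclusion, with tolerances

$$\epsilon_n^{\mathrm{SR}}=\frac2n+5\eta^{1/3}+(1+2K)\eta+2\sqrt{\frac{\log n}n},\qquad \gamma_n^{\mathrm{SR}}=4C\eta+K\big(\epsilon_n^{\mathrm{SR}}+2\eta^{1/3}\big).$$

Its density bounds $1/K<f<K/2$ imply $K>1$ and $2C\le K$. The statement is thus trivial for $n\le2$, since then $\epsilon_n^{\mathrm{SR}}\ge1$ and $\gamma_n^{\mathrm{SR}}\ge2C$.

Let $n\ge3$, take $\Delta\le1/n$ as in Section S2.1, and suppose $\rho\le K\eta+\eta^{1/3}$. Since $1/n\le(2-\sqrt2)\sqrt{(\log n)/n}$ and $K+2\le1+2K$,

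$$\epsilon_n+\eta^{1/3}+2\eta+1/n\le\epsilon_n^{\mathrm{SR}}.$$

Both coverage tolerances in Theorem S1 are therefore at most $\epsilon_n^{\mathrm{SR}}$. Also $4C/m\le8C\eta\le4C\eta+2K\eta$, so the same display gives $\gamma_n\le\gamma_n^{\mathrm{SR}}$.

It remains to check the condition on $\rho$. The smoothing assumption of [11] is printed as $\hat\pi_j\le K$, but is used in the proof there as $\hat\pi_j\le K\eta$. In that form it gives $\rho=K\eta$, and the original constants follow for every $n$. Without any smoothing assumption we may take $\rho=KC/m\le2KC\eta$, and the original constants follow as soon as $2KC\eta^{2/3}\le1$.
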